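\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bm}{\mathbf m}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathrm I\{#1\}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
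\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title[Orthomartingales with prescribed growth]{Orthomartingales with prescribed growth in smooth and in non-reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Orthomartingales, deviation inequalities, smooth Banach spaces, symmetric norms, complete convergence.}

\begin{document}

\begin{abstract}
For each symmetric norm $\Phi$ dominated by the $\ell^1$-norm, we construct a Banach space in which the optimal normalization for deviations of orthomartingales with square integrable, identically distributed increments is $(n_1\cdots n_d)^{1/2}\exp(\Phi(\log n_1,\dots,\log n_d)/2)$, up to logarithms. Conversely, such a $\Phi$ (possibly zero) gives the exponents of the second moment inequality in every separable Banach space. In particular, on cubes, the known exponent $1/r$ for $r$-smooth spaces can drop to $1/2+(1/r-1/2)/d$ in a space whose best smoothness exponent is $r$, and the law of large numbers on squares holds in a non-reflexive space.
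\end{abstract}

\maketitle

\section{Introduction and main results}

Since the work of Pisier \cite{Pis75}, it is known that the growth of martingales in a Banach space is governed by the smoothness of the space. Tail bounds in $2$-smooth spaces were obtained by Pinelis \cite{Pin94}. Giraudo \cite{Gir19} extended Nagaev's inequality \cite{Nag03} to $r$-smooth spaces and derived a bound for random fields. By Theorem~1.13 of \cite{Gir19}, the partial sums of a strictly stationary orthomartingale differences random field in an $r$-smooth space satisfy, for $q>r$ and $\abs\bn=n_1\cdots n_d$,
\begin{equation}\label{eq:Gir}
\PP\Big\{\max_{\one\preccurlyeq\bi\preccurlyeq\bn}\norm{S_\bi}>x\abs\bn^{1/r}\Big\}
\le C\int_0^\infty\PP\{\norm{X_\one}>xu\}\min\{u^{q-1},u^{r-1}\}(1+\abs{\log u})^{d-1}\,du.
\end{equation}
Stationarity was removed in \cite{Gir23}. Laws of large numbers are studied in \cite{Gir23,Gir24}, and moment inequalities for double dyadic martingales in \cite{Luo19}. In these results, each of the $d$ directions contributes the one-parameter exponent $1/r$. This is correct in $\ell^r$, as independent signs times distinct basis vectors show. For other spaces, three questions arise.
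\begin{itemize}
\item If $r$ is the best smoothness exponent of the space, can $\abs\bn^{1/r}$ still be lowered by a power when $d\ge2$?
\item Is smoothness needed at all when $d\ge2$?
\item Which normalizations occur?
\end{itemize}
We answer them for square integrable increments. The normalization need not be a product of one-parameter factors. It may happen that the longest side alone contributes $n_k^{1/r}$ and that each other side contributes $n_k^{1/2}$, even for $r=1$. The possible behaviours between this one and \eqref{eq:Gir} are parametrized by symmetric norms. We do not know of an earlier estimate for general orthomartingales which beats the exponent given by smoothness.

Here is the mechanism for $d=2$. Think of $X_{i,j}$ as a step function of a variable $t$. Given $\F_{1,1}$, the first row and the first column of the field are independent. A short interval is therefore very unlikely to contain a jump of both. Consequently, for each $t$, we can move $t$ to a point of a small $\F_{1,1}$-measurable grid without changing one of these two lines. The sum over that line then behaves like a real valued martingale. We remove the line and start again. An $n\times n$ square is exhausted after at most $2n$ lines, each of size about $n^{1/2}$, which gives $n^{3/2}$ instead of $n^2$.

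The examples are stated in Subsections~\ref{sub:presc} and \ref{sub:PX}, and the converse in Subsection~\ref{sub:gen}. Section~\ref{sec:appl} deals with Baum--Katz estimates and the law of large numbers on cubes. Section~\ref{sec:proofs} contains the proofs.

\subsection{Orthomartingales with prescribed growth}\label{sub:presc}

We write $\N=\{1,2,\dots\}$. The order $\preccurlyeq$, minima and products on $\Z^d$ are coordinatewise, $\be_1,\dots,\be_d$ are the unit vectors, and $\one=\one_d$ is their sum. For $\bn\in\N^d$, we put $\log\bn=(\log n_1,\dots,\log n_d,0,0,\dots)$. The coordinates of $\bn$ in non-increasing order are $n_1^*\ge\dots\ge n_d^*$, and $n_k^*=1$ for $k>d$. A Banach space is $r$-smooth, $1<r\le2$, if for some equivalent norm $\norm{x+ty}+\norm{x-ty}-2\le Ct^r$ for all unit vectors $x,y$ and all $t>0$.

\begin{Definition}
Let $(\F_\bi)_{\bi\in\Z^d}$ be a filtration and $\E_\bi=\E[\,\cdot\mid\F_\bi]$. The filtration is commuting if $\E_\bi\E_\bj=\E_{\min\{\bi,\bj\}}$ for all $\bi,\bj$. An orthomartingale differences random field is an integrable field $(X_\bi)_{\bi\in\Z^d}$, adapted to a commuting filtration, such that $\E_{\bi-\be_k}X_\bi=0$ for all $\bi$ and $k$. We put
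\[
S_\bn=\sum_{\one\preccurlyeq\bi\preccurlyeq\bn}X_\bi,\qquad M_\bn=\max_{\one\preccurlyeq\bi\preccurlyeq\bn}\norm{S_\bi}.
\]
\end{Definition}

\begin{Definition}
A gauge is a seminorm $\Phi$ on the finitely supported real sequences which is invariant under permutations and changes of signs, and satisfies $\Phi(\be_1)\le1$. The associated normalization is
\[
b_\Phi(\bn)=\abs\bn^{1/2}\exp\big(\Phi(\log\bn)/2\big).
\]
\end{Definition}

\begin{Theorem}\label{thm:A}
For each gauge $\Phi$, there is a separable Banach space $B$ with the following properties for all $d\ge1$.
\begin{enumerate}
\item Let $q>2$, and let $(X_\bi)_{\bi\in\Z^d}$ be a $B$-valued orthomartingale differences random field such that $(\norm{X_\bi})$ is identically distributed. For all $\bn\in\N^d$ and $x>0$,
\begin{equation}\label{eq:dev}
\PP\big\{M_\bn>x\,b_\Phi(\bn)\log^{3d/2}(2\abs\bn)\big\}\le C_{d,q}\int_0^\infty\PP\{\norm{X_\one}>xu\}\min\{u^{q-1},u\}\,du.
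\end{equation}
\item For each $\bn\in\N^d$, there is a strictly stationary $B$-valued orthomartingale differences random field such that $\norm{X_\bi}\le1$ and $M_\bn\ge c_d\,b_\Phi(\bn)$ almost surely.
\item If $\Phi(\be_1)<1$, then $B$ is $r$-smooth for $r=2/(1+\Phi(\be_1))$, and for no larger exponent.
\end{enumerate}
The positive constants $C_{d,q}$ and $c_d$ depend only on their indices.
\end{Theorem}

\begin{Remark}\label{rem:ex}
The gauge $(2/r-1)\norm\cdot_1$ gives the normalization of \eqref{eq:Gir}. The gauge $(2/r-1)\norm\cdot_\infty$ gives a space with the same smoothness and
\[
b_\Phi(\bn)=(n_1^*)^{1/r}(n_2^*\cdots n_d^*)^{1/2}.
\]
Lorentz norms give $\prod_k(n_k^*)^{1/r_k}$ for any sequence $1\le r_1\le r_2\le\dots\le2$. The right hand side of \eqref{eq:dev} is finite only for square integrable increments, and we claim no gain under a moment of order $r<2$ alone. We have not tried to optimize the power of the logarithm.
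\end{Remark}

\subsection{A non-reflexive example}\label{sub:PX}

Let $x=(x_t)_{t\ge1}$ be a finitely supported sequence in a normed space $E$. For an interval $I$ of integers, put $x(I)=\sum_{t\in I}x_t$. Define
\begin{equation}\label{eq:J}
K_m(x)=\max_{\#\D\le m}\sum_{I\in\D}\norm{x(I)},\qquad
\norm x_J=\Big(\sum_{m\ge1}m^{-2}K_m(x)^2\Big)^{1/2},
\end{equation}
where $\D$ ranges over families of pairwise disjoint intervals. We denote by $J_L(E)$ the space $E^L$ with this norm, and by $J$ the completion of the finitely supported real sequences.

After passing to partial sums, $J$ is a renorming of the interpolation space $(v_1,\ell^\infty)_{1/2,2}$. It belongs to the scale used by Pisier and Xu \cite{PX87} to obtain non-reflexive spaces of non-trivial type, which were first constructed by James (see \cite{Jam78}). We only use the definition \eqref{eq:J}.

\begin{Theorem}\label{thm:B}
Let $\Phi=\norm\cdot_\infty$, so that $b_\Phi(\bn)=n_1^*(n_2^*\cdots n_d^*)^{1/2}$. The non-reflexive space $J$ satisfies item (1) of Theorem~\ref{thm:A}. It satisfies item (2) with ``almost surely'' replaced by ``with probability at least $c_d$''.
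\end{Theorem}

Thus $n$ bounded martingale differences in $J$ can have a sum of order $n$. On the other hand, the $n^d$ bounded orthomartingale differences of a cube have a sum of order at most $n^{(d+1)/2}$, up to logarithms.

\subsection{General Banach spaces}\label{sub:gen}

For a separable Banach space $B\ne\{0\}$ and $\bn\in\N^d$, let $\kappa_B(\bn)$ be the least constant such that
\[
\E\norm{S_\bn}^2\le\kappa_B(\bn)\sum_{\one\preccurlyeq\bi\preccurlyeq\bn}\E\norm{X_\bi}^2
\]
for all square integrable $B$-valued orthomartingale differences random fields. At the level of exponents, Theorem~\ref{thm:A} exhausts the possible behaviours of this constant.

\begin{Theorem}\label{thm:C}
For each separable Banach space $B\ne\{0\}$, there is a unique gauge $\Phi_B$ such that for each fixed $d$,
\begin{equation}\label{eq:kappa}
e^{\Phi_B(\log\bn)}\le\kappa_B(\bn)\le e^{\Phi_B(\log\bn)}\abs\bn^{o(1)}\quad\text{as }\abs\bn\to\infty.
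\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item Every gauge occurs: the spaces of Theorems~\ref{thm:A} and \ref{thm:B} satisfy $\Phi_B=\Phi$.
\item Let $r_B$ be the supremum of the $r$ for which $B$ is $r$-smooth, with $r_B=1$ if there is none. Then
\[
(2/r_B-1)\norm\cdot_\infty\le\Phi_B\le(2/r_B-1)\norm\cdot_1 .
\]
\item If $B$ has Rademacher type $p>1$, then $\Phi_B(\one_d)<d$ for all large $d$. If $B$ has no such type, then $\Phi_B=\norm\cdot_1$.
\end{enumerate}
\end{Theorem}

By item (2), the second example of Remark~\ref{rem:ex} gives the largest gain in the second moment inequality which is compatible with a given value of $r_B$.

\section{Applications}\label{sec:appl}

\subsection{Baum--Katz estimates on cubes}

The Baum--Katz estimates of \cite{Gir19,Gir23} concern the level $\abs\bn^\alpha$ with $\alpha>1/r$. Their series run over all rectangles, including those which reduce to a line. On cubes, the critical level is given by the gauge.

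\begin{Corollary}\label{cor:BK}
Let $B$ and $\Phi$ be as in Theorem~\ref{thm:A} or Theorem~\ref{thm:B}. Let $\rho=1/2+\Phi(\one_d)/(2d)$, $\alpha>\rho$ and $p\ge2$, and consider the series
\begin{equation}\label{eq:BK}
\sum_{n\ge1}n^{\beta-1}\PP\{M_{n\one}>\eps n^{d\alpha}\}.
\end{equation}
\begin{enumerate}
\item If $\beta<pd(\alpha-\rho)$, it converges for all $\eps>0$ and all $B$-valued orthomartingale differences random fields whose norms are identically distributed and belong to $\mathbb L^p$.
\item If $\beta>pd(\alpha-\rho)$, there is a strictly stationary field of this kind for which it diverges for all $\eps>0$.
\end{enumerate}
\end{Corollary}

For $\Phi=(2/r-1)\norm\cdot_\infty$, we get $\rho=1/2+(1/r-1/2)/d$. For the space $J$, we get $\rho=1/2+1/(2d)$.

\subsection{The law of large numbers}

Beck \cite{Bec62} proved that the strong law of large numbers for independent centered sequences bounded in $\mathbb L^2$ characterizes $B$-convexity, that is, non-trivial type. For martingales, the corresponding property is superreflexivity \cite{Pis75}. Orthomartingales on cubes of large dimension fall on the side of independent sequences.

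\begin{Corollary}\label{cor:Beck}
A separable Banach space $B$ has Rademacher type $p$ for some $p>1$ if and only if there is a $d$ such that $n^{-d}S_{n\one}\to0$ almost surely for every $B$-valued orthomartingale differences random field $(X_\bi)_{\bi\in\Z^d}$ bounded in $\mathbb L^2$. For $B=J$, one can take $d=2$.
\end{Corollary}

\section{Proofs}\label{sec:proofs}

Unless otherwise stated, $C$ denotes a constant depending only on $d$.

\subsection{A weighted inequality}

Let $Q\subset\Z^d$ be a finite box, and let a commuting filtration be given. An \emph{array on $Q$} is an adapted square integrable family $(X_\bi)_{\bi\in Q}$ such that $\E_{\bi-\be_k}X_\bi=0$ whenever $\bi-\be_k\in Q$. The restriction of an array to a smaller box is an array. So is the product of an array by an indicator which is measurable at the lowest corner of its box. For $\bi\in Q$, put
\[
\Delta_\bi=\sum_{\bj}(-1)^{j_1+\dots+j_d}\,\E_{\bi-\bj},\qquad T_\bi=\sum_\bj\E_{\bi-\bj},
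\]
where both sums run over the $\bj\in\{0,1\}^d$ such that $\bi-\bj\in Q$. An array satisfies $\Delta_\bi X_\bi=X_\bi$, and $(\Delta_\bi Y_\bi)$ is an array for arbitrary square integrable $Y_\bi$. The operator $T_\bi$ is positive and self-adjoint, and for $f\ge0$,
\begin{equation}\label{eq:T}
T_\bi1\le2^d,\qquad T_\bi^2f\le4^dT_\bi f,\qquad\norm{\Delta_\bi Y}\le T_\bi\norm Y,\qquad\norm{\Delta_\bi Y}^2\le2^dT_\bi(\norm Y^2).
\end{equation}
Passing to a smaller box can only decrease $T_\bi f$.

For a separable Banach space $E$, $\bn\in\N^d$ and $0<\delta\le1$, let $\gamma_E(\bn,\delta)$ be the least $\gamma\ge1$ such that
\begin{equation}\label{eq:gamma}
\E\Big[W\Big\|\sum_{\bi\in Q}X_\bi\Big\|^2\Big]\le\gamma\sum_{\bi\in Q}\E\big[(T_\bi W+\delta)\norm{X_\bi}^2\big]
\end{equation}
for all boxes $Q$ with sides at most $n_1,\dots,n_d$, all $E$-valued arrays on $Q$ and all random variables $0\le W\le1$. The Cauchy--Schwarz inequality gives $\gamma_E(\bn,\delta)\le\abs\bn$. By \eqref{eq:T}, arbitrary square integrable $Y_\bi$ satisfy
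\begin{equation}\label{eq:proj}
\E\Big[W\Big\|\sum_{\bi\in Q}\Delta_\bi Y_\bi\Big\|^2\Big]\le8^d\gamma_E(\bn,\delta)\sum_{\bi\in Q}\E\big[(T_\bi W+\delta)\norm{Y_\bi}^2\big].
\end{equation}

We begin with Hilbert spaces. The proof uses a Bellman function, as is usual for weighted martingale inequalities (see for instance \cite{ZK21}).

\begin{Lemma}\label{lem:H}
If $H$ is a Hilbert space, then $\gamma_H(\bn,\delta)\le6^d\log^{2d}(e/\delta)$.
\end{Lemma}

\begin{proof}
We view $H$ as a real space. Let $\Lambda=\log(e/\delta)$ and $\psi(t)=t\log(e/t)$. On $[\delta,1]$ we have $t\le\psi(t)\le\Lambda t$, $\abs{\psi'}\le\Lambda$ and $\psi''(t)=-1/t$.

First let $d=1$ and $Q=[1,m]$. For a random variable $w\in[\delta,1]$, put $w_i=\E_iw$ for $i\ge1$, $w_0=w_1$, $z_i=w_i-w_{i-1}$ and $\sigma_i=w_i+w_{i-1}$. Taylor's formula gives
\[
\psi(w_i)\le\psi(w_{i-1})+\psi'(w_{i-1})z_i-z_i^2/(2\sigma_i).
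\]
For $i\ge2$, we have $\E_{i-1}z_i=0$ and $\E[\langle S_{i-1},X_i\rangle\psi(w_{i-1})]=0$. Hence
\begin{multline*}
\E[\norm{S_i}^2\psi(w_i)]-\E[\norm{S_{i-1}}^2\psi(w_{i-1})]\\
\le\E\Big[-\frac{\norm{S_{i-1}}^2z_i^2}{2\sigma_i}+2\Lambda\norm{S_{i-1}}\norm{X_i}\abs{z_i}+\Lambda w_i\norm{X_i}^2\Big]\le3\Lambda^2\E[\sigma_i\norm{X_i}^2].
\end{multline*}
The resulting bound also holds for $i=1$, with $S_0=0$. Therefore
\[
\E[w\norm{S_m}^2]\le6\Lambda^2\sum_{i=1}^m\E[(\sigma_i/2)\norm{X_i}^2].
\]
The new weights $\sigma_i/2$ again lie in $[\delta,1]$. For general $d$, we can thus apply this inequality in each direction in turn, starting from $w=\max\{W,\delta\}$. The final weight of $\norm{X_\bi}^2$ is a convex combination of the $\E_{\bi-\bj}w$ with $\bj\in\{0,1\}^d$ and $\bi-\bj\in Q$. It is at most $T_\bi W+\delta$.
\end{proof}

We also need a conditional form of the Loomis--Whitney inequality \cite{LW49}.

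\begin{Lemma}\label{lem:LW}
Let $d\ge2$, let $P_1,\dots,P_d$ be commuting conditional expectations with product $P$, and let $f_k=P_kf_k$ be bounded and non-negative. Then $P\prod_kf_k^{1/(d-1)}\le\prod_k(Pf_k)^{1/(d-1)}$.
\end{Lemma}

\begin{proof}
We show by induction on $j$ that the inequality holds with $P_j\cdots P_1$ in place of $P$. When $P_{j+1}$ is applied to the right hand side, the factor of index $j+1$ is invariant by commutation and can be taken out. The conditional H\"older inequality applies to the other $d-1$ factors.
\end{proof}

The next proposition is the main step. It says that passing from $E$ to $J_L(E)$ costs only one side of the box. We denote by $\bn^{(k)}$ the vector $\bn$ with $n_k$ replaced by $1$.

\begin{Proposition}\label{prop:main}
Let $E$ be a finite dimensional real or complex normed space, $L\ge1$, $d\ge2$, $\bn\in\N^d$ and $0<\delta\le1$. With $R=2^{d+3}\abs\bn/\delta$,
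\[
\gamma_{J_L(E)}(\bn,\delta)\le C\,\Gamma\log R,\qquad\text{where }\Gamma=\max_{1\le k\le d}n_k\,\gamma_E(\bn^{(k)},R^{-8d-4}).
\]
\end{Proposition}

\begin{proof}
All intervals are intervals of integers in $[1,L]$. The choices below are made in finite sets. We make them according to fixed orderings, so that they are measurable.

\smallskip
\emph{Step 1: counting jumps.} For $x\in E^L$, let $\nu(x,\lambda)$ be the largest number of disjoint intervals $I$ with $\norm{x(I)}>\lambda$. Let $s_m(x)$ be the maximum of $\min_{j\le m}\norm{x(I_j)}$ over disjoint intervals $I_1,\dots,I_m$, with $s_m(x)=0$ for $m>L$. Then $\nu(x,\lambda)=\#\{m:s_m(x)>\lambda\}$. In a disjoint family $\D$, the $m$-th largest value of $\norm{x(I)}$ is at most $s_m(x)$. Hence, for non-decreasing $\varphi\ge0$,
\begin{equation}\label{eq:rearr}
\sum_{I\in\D}\varphi(\norm{x(I)})\le\sum_m\varphi(s_m(x)).
\end{equation}
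Since $ms_m\le K_m\le s_1+\dots+s_m$, Hardy's inequality gives
\begin{equation}\label{eq:Hardy}
\frac14\norm x_J^2\le\sum_ms_m(x)^2=\int_0^\infty2\lambda\,\nu(x,\lambda)\,d\lambda\le\norm x_J^2.
\end{equation}
There is a set of at most $\nu(x,\lambda)$ points which meets every interval with $\norm{x(I)}>\lambda$. Indeed, among such intervals which contain no point chosen so far, take one with the least right endpoint, choose this endpoint, and repeat. The intervals taken are disjoint.

\smallskip
\emph{Step 2: adapted grids.} After a translation, $Q=[\one,\bm]$ with $\bm\preccurlyeq\bn$. Fix a $J_L(E)$-valued array $(X_\bi)$ on $Q$ with sum $S$, a weight $0\le W\le1$ and a level $\lambda>0$. By Step 1, there are $\F_\bi$-measurable sets $U_\bi$ with $\#U_\bi\le\nu(X_\bi,\lambda/R)$ such that
\begin{equation}\label{eq:miss}
I\cap U_\bi=\emptyset\quad\Longrightarrow\quad\norm{X_\bi(I)}\le\lambda/R.
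\end{equation}
Let $U=\bigcup_\bi U_\bi$ and $u(\lambda)=\sum_\bi\E\nu(X_\bi,\lambda/R)$. For $\bc\in Q$ and $1\le k\le d$, define a face and its set of jumps by
\[
F(\bc,k)=\{\bi\in Q:\bi\succcurlyeq\bc,\ i_k=c_k\},\qquad U(\bc,k)=\bigcup_{\bi\in F(\bc,k)}U_\bi.
\]
Consider the random measure $p_\bc(I)=\E_\bc\#(U\cap I)$, and let $\eta=R^{-4(d-1)}$. Let $G'_\bc$ be the set of $t$ for which the real interval $\big(p_\bc([1,t-1]),p_\bc([1,t])\big]$ contains a multiple of $\eta$. Put
\[
G_\bc=\bigcup_{\one\preccurlyeq\bj\preccurlyeq\bc}G'_\bj,\qquad G=G_\bm.
\]
The set $G_\bc$ is $\F_\bc$-measurable and increases with $\bc$, and
\begin{equation}\label{eq:G}
\E\#G\le\abs\bn u(\lambda)/\eta\le R^{4d-3}u(\lambda).
\end{equation}
A \emph{gap} of $G_\bc$ is a maximal interval $V$ disjoint from $G_\bc$. It satisfies $p_\bc(V)\le\eta$.

Call an interval $I$ \emph{good} if both of the following hold:
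\begin{itemize}
\item $\#(I\cap G)\le R^{4d}$;
\item for each $\bc\in Q$, each subinterval of $I$ disjoint from $G_\bc$ is disjoint from at least one of $U(\bc,1),\dots,U(\bc,d)$.
\end{itemize}
In a disjoint family, the number of intervals which are not good is at most
\[
N=R^{-4d}\#G+\sum_{\bc\in Q}\ \sum_{V\text{ gap of }G_\bc}\ \min_k\#(V\cap U(\bc,k)).
\]
To bound $\E N$, fix $\bc$ and a deterministic interval $V$, and let $f_k=\#(V\cap U(\bc,k))$. Let $P_k$ be the conditional expectation at the point obtained from $\bm$ by replacing $m_k$ by $c_k$. Then $P_kf_k=f_k$ and $P_1\cdots P_d=\E_\bc$. Since the $f_k$ are integers, $\min_kf_k\le\prod_kf_k^{1/(d-1)}$. Lemma~\ref{lem:LW} yields
\[
\E_\bc\min_kf_k\le p_\bc(V)^{d/(d-1)}.
\]
This is at most $R^{-4}p_\bc(V)$ on the $\F_\bc$-measurable event that $V$ is a gap of $G_\bc$. Summing over $V$ and $\bc$ and using \eqref{eq:G}, we get
\begin{equation}\label{eq:N}
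\E N\le2R^{-3}u(\lambda).
\end{equation}

\smallskip
\emph{Step 3: removing faces.} Let $\mathcal C_\bc$ be the set of non-empty intervals of the form $[g,g']$ or $(g,g']$, with $g,g'\in G_\bc$, which contain at most $R^{4d}$ points of $G_\bc$. It is $\F_\bc$-measurable. Such an interval is determined by its form, its right endpoint and its number of points in $G_\bc$. Hence
\begin{equation}\label{eq:C}
\E\#\mathcal C_\bc\le2R^{8d-3}u(\lambda).
\end{equation}
We claim that for each good interval $I$, there is a set $\mathcal P(I)$ of triples $(\bc,k,I')$, with $I'\subset I$ and $I'\in\mathcal C_\bc$, such that:
\begin{enumerate}
\item[(a)] for each $k$, at most $2n_k$ triples have direction $k$;
\item[(b)] for each $\bi\in Q$, at most two triples satisfy $\bi\in F(\bc,k)$; their intervals are disjoint, and the sum of $X_\bi(I')$ over these triples is within $2\lambda/R$ of $X_\bi(I)$.
\end{enumerate}
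Observe that $[\bc,\bm]$ is the disjoint union of $F(\bc,k)$ and $[\bc+\be_k,\bm]$.

Start from $\bc=\one$. As long as $\bc\in Q$ and $I\cap G_\bc=\emptyset$, choose $k$ with $I\cap U(\bc,k)=\emptyset$ and replace $\bc$ by $\bc+\be_k$. No triple is recorded, and (b) holds on the removed faces by \eqref{eq:miss}. If $\bc$ leaves $Q$, we are done.

Otherwise, we reach $\bc^0\in Q$ and a point $g\in I\cap G_{\bc^0}$. We make two runs, each starting at $\bc=\bc^0$ and ending when $\bc$ leaves $Q$. Throughout them, $g\in G_\bc$.

In the first run, let $g'=\max(I\cap G_\bc)$. As $I$ is good, there is a $k$ such that $I\cap(g',\infty)$ is disjoint from $U(\bc,k)$. Record $(\bc,k,(g,g'])$ if $g'>g$, replace $\bc$ by $\bc+\be_k$, and repeat.

In the second run, let $g'=\min(I\cap G_\bc)$ and choose $k$ such that $I\cap(-\infty,g')$ is disjoint from $U(\bc,k)$. Record $(\bc,k,[g',g])$, replace $\bc$ by $\bc+\be_k$, and repeat.

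The faces of each run partition $[\bc^0,\bm]$, and at most $n_k$ of them have direction $k$. Together with \eqref{eq:miss}, this proves the claim.

\smallskip
\emph{Step 4: truncation.} For a deterministic interval $I$, split $X_\bi(I)$ according to whether its norm lies in $[0,\lambda/R]$, $(\lambda/R,R\lambda]$ or $(R\lambda,\infty)$, and apply $\Delta_\bi$ to each part. This gives
\[
X_\bi(I)=X^{(1)}_{\bi,I}+X^{(2)}_{\bi,I}+X^{(3)}_{\bi,I},\qquad\norm{X^{(1)}_{\bi,I}}\le2^d\lambda/R,\qquad\norm{X^{(2)}_{\bi,I}}\le2^dR\lambda,
\]
and each part is an $E$-valued array on $Q$. With $s_m=s_m(x)$, put
\[
A_\lambda(x)=\sum_m\min\{s_m,R\lambda\}^2\,\ind{s_m>\lambda/R},\qquad A'_\lambda(x)=\sum_ms_m\ind{s_m>R\lambda}.
\]
By \eqref{eq:T} and \eqref{eq:rearr}, almost surely, every disjoint family $\D$ satisfies
\begin{equation}\label{eq:frozen}
\sum_{I\in\D}\norm{X^{(2)}_{\bi,I}}^2\le2^dT_\bi A_\lambda(X_\bi),\qquad
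\sum_{I\in\D}\norm{X^{(3)}_{\bi,I}}\le T_\bi A'_\lambda(X_\bi).
\end{equation}
For a triple $\pi=(\bc,k,I')$, put $Z_\pi=\sum_{\bi\in F(\bc,k)}X^{(2)}_{\bi,I'}$ and $n_\pi=n_k$.

Choose $\nu(S,\lambda)$ disjoint intervals $I$ with $\norm{S(I)}>\lambda$. Let $\mathcal P$ be the union of the sets $\mathcal P(I)$ over the good ones. For each $\bi$, the triples of $\mathcal P$ whose face contains $\bi$ have pairwise disjoint intervals. Call this family of intervals $\D_\bi$.

Let $I$ be one of the good chosen intervals. Since $\abs\bn(2+2^{d+1})/R\le1/2$, property (b) gives
\[
\frac\lambda2<\Big\|\sum_{\pi\in\mathcal P(I)}Z_\pi\Big\|+h(I),\qquad h(I)=\sum_{(\bc,k,I')\in\mathcal P(I)}\ \sum_{\bi\in F(\bc,k)}\norm{X^{(3)}_{\bi,I'}}.
\]
One of the two terms exceeds $\lambda/4$. By (a) and the Cauchy--Schwarz inequality,
\[
\lambda^2\le4\lambda h(I)+32d\sum_{\pi\in\mathcal P(I)}n_\pi\norm{Z_\pi}^2.
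\]
Summing over $I$, using \eqref{eq:frozen} and writing $W_\pi=W\,\ind{\pi\in\mathcal P}$, we obtain
\begin{equation}\label{eq:point}
\lambda^2W\nu(S,\lambda)\le\lambda^2N+4\lambda\sum_\bi T_\bi A'_\lambda(X_\bi)+32d\sum_\pi n_\pi W_\pi\norm{Z_\pi}^2,
\end{equation}
where the last sum runs over all deterministic triples.

\smallskip
\emph{Step 5: the estimate on a face.} Fix $\pi=(\bc,k,I)$. The family $\ind{I\in\mathcal C_\bc}X^{(2)}_{\bi,I}$ is an array on $F(\bc,k)$, and $W_\pi$ vanishes unless $I\in\mathcal C_\bc$. Inequality \eqref{eq:gamma} in $E$ therefore gives
\begin{equation}\label{eq:face}
n_\pi\E[W_\pi\norm{Z_\pi}^2]\le\Gamma\sum_{\bi\in F(\bc,k)}\E\big[(T_\bi W_\pi)\norm{X^{(2)}_{\bi,I}}^2\big]+\Gamma R^{-8d-4}\abs\bn\,4^dR^2\lambda^2\,\PP\{I\in\mathcal C_\bc\}.
\end{equation}
There are at most $d\abs\bn$ pairs $(\bc,k)$. By \eqref{eq:C}, the last terms thus sum over $\pi$ to at most $C\Gamma R^{-3}\lambda^2u(\lambda)$.

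For the other terms, fix $\bi$ and sum over the triples whose face contains $\bi$. By linearity and positivity of $T_\bi$ and by \eqref{eq:frozen}, the integrands add up to
\begin{align*}
\sum_IT_\bi\big(W\,\ind{I\in\D_\bi}\big)\norm{X^{(2)}_{\bi,I}}^2
&=\sum_\D T_\bi\big(W\,\ind{\D_\bi=\D}\big)\sum_{I\in\D}\norm{X^{(2)}_{\bi,I}}^2\\
&\le2^d\,(T_\bi W)\,T_\bi A_\lambda(X_\bi),
\end{align*}
where $\D$ runs over the deterministic disjoint families. By self-adjointness and \eqref{eq:T}, the expectation is at most $8^d\E[(T_\bi W)A_\lambda(X_\bi)]$. Combining this with \eqref{eq:N}, \eqref{eq:point} and \eqref{eq:face}, we get
\[
\lambda\E[W\nu(S,\lambda)]\le C\Gamma\Big(R^{-3}\lambda u(\lambda)+\sum_\bi\E A'_\lambda(X_\bi)+\frac1\lambda\sum_\bi\E[(T_\bi W)A_\lambda(X_\bi)]\Big).
\]
It remains to integrate over $\lambda>0$. By \eqref{eq:Hardy} and direct computation,
\begin{gather*}
\int_0^\infty\lambda\,\nu(x,\lambda/R)\,d\lambda\le R^2\norm x_J^2,\qquad
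\int_0^\infty A'_\lambda(x)\,d\lambda\le R^{-1}\norm x_J^2,\\
\int_0^\infty A_\lambda(x)\frac{d\lambda}\lambda\le\Big(\frac12+2\log R\Big)\norm x_J^2.
\end{gather*}
Using \eqref{eq:Hardy} for $S$ as well, we conclude that
\[
\E[W\norm S_J^2]\le C\Gamma\log R\sum_\bi\E[(T_\bi W+R^{-1})\norm{X_\bi}_J^2].
\]
Since $R^{-1}\le\delta$, Proposition~\ref{prop:main} follows.
\end{proof}

\begin{Lemma}\label{lem:iter}
Let $H$ be a finite dimensional Hilbert space, $j\ge0$ and $E=J_{L_1}(J_{L_2}(\cdots J_{L_j}(H)))$. Then
\[
\gamma_E(\bn,\delta)\le C\,n_1^*\cdots n_j^*\,\log^{3d}(2\abs\bn/\delta),
\]
where $C$ depends only on $d$.
\end{Lemma}

\begin{proof}
For $j\ge d$, this follows from $\gamma_E\le\abs\bn$. For $j<d$, we prove the bound with the exponent $2d+j$ by induction on $j$. The case $j=0$ is Lemma~\ref{lem:H}. The induction step is Proposition~\ref{prop:main}, because $\log R\le C\log(2\abs\bn/\delta)$, and $n_k$ times the product of the $j-1$ largest coordinates of $\bn^{(k)}$ is at most $n_1^*\cdots n_j^*$. There are fewer than $d$ steps, so the constant depends only on $d$.
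\end{proof}

\subsection{Proofs of Theorems~\ref{thm:A} and \ref{thm:B}}

We first convert weighted inequalities into deviation inequalities.

\begin{Lemma}\label{lem:dev}
Suppose that for all $\bn\in\N^d$ and $0<\delta\le1$,
\begin{equation}\label{eq:target}
\gamma_B(\bn,\delta)\le Ce^{\Phi(\log\bn)}\log^{3d}(2\abs\bn/\delta).
\end{equation}
Then $B$ satisfies item (1) of Theorem~\ref{thm:A}.
\end{Lemma}

\begin{proof}
Here constants may also depend on $q$. Let $a^2=e^{\Phi(\log\bn)}\log^{3d}(2\abs\bn)$. We show that for $p\in\{2,q\}$, every array on $[\one,\bn]$ satisfies
\begin{equation}\label{eq:weak}
\sup_{y>0}y\,\PP\{M_\bn>y\}^{1/p}\le Ca\Big(\sum_\bi\norm{X_\bi}_p^2\Big)^{1/2}.
\end{equation}
We have $M_\bn\le\max_\bi\E_\bi\norm{S_\bn}$. By Cairoli's inequality (see \cite{Kho02}), the operator $f\mapsto\max_\bi\E_\bi\abs f$ has norm at most $(s/(s-1))^d$ on $\mathbb L^s$ for each $s>1$. By real interpolation, it is bounded on $\mathbb L^{p,\infty}$. It is thus enough to prove \eqref{eq:weak} with $\norm{S_\bn}$ in place of $M_\bn$.

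For $p=2$, take $W=1$ and $\delta=1$ in \eqref{eq:gamma}. For $p=q$, take $W=\ind{\norm{S_\bn}>y}$ and $\delta=\abs\bn^{-q/2}$. Write $S_\bn=S'+S''$, where
\[
S'=\sum_\bi\Delta_\bi\big(X_\bi\ind{T_\bi W>\delta}\big),\qquad S''=\sum_\bi\Delta_\bi\big(X_\bi\ind{T_\bi W\le\delta}\big).
\]
We use \eqref{eq:proj} for $S'$, and the Cauchy--Schwarz inequality and \eqref{eq:T} for $S''$. Since $T_\bi W\le2^d$ and $\abs\bn\delta^{2/q}=1$, we get
\begin{align*}
y^2\E W&\le C\sum_\bi\E\big[\big(a^2+\abs\bn\,\ind{T_\bi W\le\delta}\big)(T_\bi W)\norm{X_\bi}^2\big]\\
&\le Ca^2\sum_\bi\E\big[(T_\bi W)^{1-2/q}\norm{X_\bi}^2\big]\le Ca^2(\E W)^{1-2/q}\sum_\bi\norm{X_\bi}_q^2.
\end{align*}
This proves \eqref{eq:weak}.

To prove \eqref{eq:dev}, we may assume that $X_\one\in\mathbb L^2$. Apply \eqref{eq:weak} with $p=q$ to $\Delta_\bi(X_\bi\ind{\norm{X_\bi}\le x})$ and with $p=2$ to $\Delta_\bi(X_\bi\ind{\norm{X_\bi}>x})$. With $Z=\norm{X_\one}/x$, this gives
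\[
\PP\{M_\bn>xa\abs\bn^{1/2}\}\le C\,\E\min\{Z^q,Z^2\}\le Cq\int_0^\infty\PP\{Z>u\}\min\{u^{q-1},u\}\,du.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
\emph{Step 1: a one-parameter martingale.} We use the classical dyadic martingale attached to the summation operator. Let $m\ge1$ and $L=2^m$. For a dyadic interval $A\subset[1,L]$ with at least two points, let $h_A$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $h_\emptyset=1$ on $[1,L]$. Put $v_A(t)=h_A(t)-h_A(t-1)$, with $h_A(0)=0$. The vectors $v_A$, including $v_\emptyset$, form a basis of $\mathbb C^L$. Let $H_m$ be the Hilbert space in which this basis is orthonormal.

The functional $f_t(x)=x([1,t])$ satisfies $f_t(v_A)=h_A(t)$, so its norm on $H_m$ is $\sqrt{m+1}\le\sqrt{2m}$. We have $\sum_t\abs{v_A(t)}\le4$ and $K_1(x)\le\norm x_J\le\frac32\sum_t\norm{x_t}$. Hence, for $y\in E$ and $\varphi\in E^*$,
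\begin{equation}\label{eq:tensor}
\norm{v_A\otimes y}_{J_L(E)}\le6\norm y,\qquad\norm{f_t\otimes\varphi}_{J_L(E)^*}\le\norm\varphi.
\end{equation}
For $1\le i\le m$, put $\xi_i(t)=h_A(t)v_A$, where $A$ is the dyadic interval of length $2^{m-i+1}$ containing $t$. Then $f_t(\xi_i(t))=1$. If $\tau$ is uniform on $[1,L]$, then $(\xi_i(\tau))_{i\le m}$ is a martingale differences sequence.

Let $(\tau_z)_{z\in\Z}$ be independent copies of $\tau$, and let $\sigma$ be independent of them and uniform on $\{0,\dots,m-1\}$. The formula
\begin{equation}\label{eq:Y}
Y_{\sigma+zm+i}=\xi_i(\tau_z),\qquad z\in\Z,\ 1\le i\le m,
\end{equation}
defines a strictly stationary martingale differences sequence, for the filtration generated by $\sigma$ and the past of $Y$.

\smallskip
\emph{Step 2: the space.} Let $\ell\ge1$, and let $\bm\in\N^\ell$ be non-increasing. By the Hahn--Banach theorem, there is a linear form on $\R^\ell$ which is dominated by $\Phi$ and agrees with it at $\log\bm$. Let $w_1\ge\dots\ge w_\ell$ be the absolute values of its coefficients. Symmetry of $\Phi$ and the rearrangement inequality give $w_1\le\Phi(\be_1)\le1$ and
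\begin{equation}\label{eq:w}
\sum_{k\le\ell}w_k\log m_k=\Phi(\log\bm),\qquad\sum_{k\le\ell}w_k\log n_k^*\le\Phi(\log\bn)\quad\text{for all }d\text{ and }\bn\in\N^d.
\end{equation}
Here we also used that deleting coordinates does not increase a gauge. Put $w_0=1$, $w_{\ell+1}=0$ and $\theta_j=w_j-w_{j+1}$ for $0\le j\le\ell$. The $\theta_j$ are non-negative, and $\sum_{j\ge k}\theta_j=w_k$.

Let $L_k=2^{m_k}$. On $\mathbb C^{L_1}\otimes\dots\otimes\mathbb C^{L_\ell}$, consider the $\ell+1$ norms of
\[
E_j=J_{L_1}\big(\cdots J_{L_j}(H_{m_{j+1}}\otimes_2\dots\otimes_2H_{m_\ell})\big),\qquad0\le j\le\ell,
\]
where $\otimes_2$ is the Hilbert tensor product and an empty product is $\mathbb C$. Let
\[
E^\bm=[\dots[[E_0,E_1]_{t_1},E_2]_{t_2},\dots,E_\ell]_{t_\ell},\qquad t_j=\theta_j/(\theta_0+\dots+\theta_j),
\]
be the iterated complex interpolation space, the indices with $\theta_j=0$ being omitted. We define $B$ as the $\ell^2$-sum of the countably many finite dimensional spaces $E^\bm$, viewed as a real space.

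We use the following consequence of Theorems~4.1.2 and 5.1.2 in \cite{BL76}. If a linear map has norm at most $a_j$ from $\mathbb L^{p_j}(\mu;E_j)$ to $\mathbb L^2(\mu';E_j)$ for each $j$, where $1\le p_j\le2$, then it has norm at most $\prod_ja_j^{\theta_j}$ from $\mathbb L^p(\mu;E^\bm)$ to $\mathbb L^2(\mu';E^\bm)$, where $1/p=\sum_j\theta_j/p_j$. The norm of a vector or of a functional is likewise bounded by the geometric mean of its $\ell+1$ norms.

\smallskip
\emph{Step 3: the upper bound.} Fix $Q$, $W$ and $\delta$ as in \eqref{eq:gamma}. Let $\mu$ be the measure on $Q\times\Omega$ with density $T_\bi W+\delta$. We interpolate \eqref{eq:proj}, viewed as a bound for the map $(Y_\bi)\mapsto W^{1/2}\sum_\bi\Delta_\bi Y_\bi$ on $\mathbb L^2(\mu;E_j)$. By Lemma~\ref{lem:iter},
\[
\gamma_{E^\bm}(\bn,\delta)\le8^d\prod_j\gamma_{E_j}(\bn,\delta)^{\theta_j}\le C\log^{3d}(2\abs\bn/\delta)\prod_{k\le\ell}(n_k^*)^{w_k}.
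\]
The constant does not depend on $\ell$ or $\bm$, and \eqref{eq:gamma} can be summed over the components of $B$. Thus \eqref{eq:w} gives \eqref{eq:target}, and Lemma~\ref{lem:dev} proves item (1).

\smallskip
\emph{Step 4: the lower bound.} After permuting coordinates, we may assume that $\bn$ is non-increasing. Take $\ell=d$ and $m_k=\lceil n_k/2\rceil$. By \eqref{eq:tensor}, in $E_j$ each tensor $v_{A_1}\otimes\dots\otimes v_{A_d}$ has norm at most $6^d$, and each functional $f_{t_1}\otimes\dots\otimes f_{t_d}$ has norm at most $\prod_{k>j}\sqrt{2m_k}$. In $E^\bm$, their norms are therefore at most $6^d$ and $\prod_k(2m_k)^{(1-w_k)/2}$ respectively.

Let $Y^1,\dots,Y^d$ be independent sequences as in \eqref{eq:Y}, built from $m_k$, $\sigma_k$ and $(\tau^k_z)_z$. Put
\[
X_\bi=6^{-d}\,Y^1_{i_1}\otimes\dots\otimes Y^d_{i_d}\in E^\bm.
\]
This is a strictly stationary orthomartingale differences random field for the product filtration, and $\norm{X_\bi}\le1$. The box $\prod_k(\sigma_k,\sigma_k+m_k]$ lies in $[\one,\bn]$, so the sum of the field over it has norm at most $2^dM_\bn$. The functional $\bigotimes_kf_{\tau^k_0}$ takes the value $6^{-d}\abs\bm$ at this sum. By \eqref{eq:w},
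\[
2^dM_\bn\ge6^{-d}2^{-d/2}\prod_km_k^{(1+w_k)/2}=6^{-d}2^{-d/2}b_\Phi(\bm)\ge6^{-d}2^{-3d/2}b_\Phi(\bn).
\]
This is item (2).

\smallskip
\emph{Step 5: smoothness.} The inequality
\begin{equation}\label{eq:two}
\Big(\frac{\norm{x+y}^2+\norm{x-y}^2}2\Big)^{1/2}\le(\norm x^p+\norm y^p)^{1/p}
\end{equation}
holds with $p=2$ in $E_0$ and with $p=1$ in the other $E_j$. By interpolation, it holds in $E^\bm$ with $p=2/(1+w_1)\ge r$, hence also with $p=r$. By Minkowski's inequality in $\ell^{2/r}$, it holds in $B$ with $p=r$. For unit vectors, it gives $\norm{x+ty}+\norm{x-ty}-2\le2t^r$, so $B$ is $r$-smooth.

In an $r'$-smooth space, martingale differences bounded by $1$ satisfy $\E M_n\le C_Bn^{1/r'}$ \cite{Pis75}. Since $b_\Phi(n)=n^{1/r}$ for $d=1$, item (2) excludes $r'>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The coordinate projections of $J$ onto $J_L(\R)$ are contractions which converge pointwise to the identity. Hence $\gamma_J\le\sup_L\gamma_{J_L(\R)}$. Lemma~\ref{lem:iter} with $j=1$ gives \eqref{eq:target}, and Lemma~\ref{lem:dev} gives \eqref{eq:dev}.

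For the lower bound, assume that $n_1=n_1^*$. Let $Y$ be given by \eqref{eq:Y} with $m=\lceil n_1/2\rceil$. Its values are real vectors. Put $X_\bi=6^{-1}Y_{i_1}\prod_{k\ge2}\eps^k_{i_k}$, with independent random signs $\eps^k_i$. Testing the sum over $(\sigma,\sigma+m]\times\prod_{k\ge2}[1,n_k]$ against $f_{\tau_0}$ gives
\[
2M_\bn\ge\frac m6\prod_{k\ge2}\Big|\sum_{i=1}^{n_k}\eps^k_i\Big|.
\]
By the Paley--Zygmund inequality, each of these independent factors is at least $\sqrt{n_k}/2$ with probability at least $3/16$.

Finally, we recall why $J$ is not reflexive. The unit vectors are bounded, and the functionals $f_t$ converge pointwise to the bounded functional $f_\infty(x)=\sum_tx_t$. A weak cluster point $x$ of the unit vectors would satisfy $f_t(x)=0$ for all $t$ and $f_\infty(x)=1$, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

The existence of $\Phi_B$ is a multiparameter form of the submultiplicativity argument in \cite{Pis75}. The function $\kappa=\kappa_B$ is symmetric and non-decreasing, and $1\le\kappa(\bn)\le\abs\bn$. We also have $\kappa(\bn,1)=\kappa(\bn)$. Indeed, a slice of a field is a field, and a field can be multiplied by independent signs in a new direction.

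The sums of a field over the boxes $\prod_k((j_k-1)m_k,j_km_k]$ form an orthomartingale differences random field for $(\F_{\bj\bm})_\bj$. Hence $\kappa(\bm\bn)\le\kappa(\bm)\kappa(\bn)$. It follows that
\[
\phi(\ba)=\log\kappa(\lceil e^{a_1}\rceil,\dots,\lceil e^{a_d}\rceil),\qquad\ba\in[0,\infty)^d,
\]
is symmetric, non-decreasing and subadditive, with $0\le\phi(\ba)\le\norm\ba_1+d\log2$. By Fekete's lemma,
\[
\Phi_B(\ba)=\lim_{t\to\infty}\phi(t\ba)/t=\inf_{t>0}\phi(t\ba)/t
\]
exists. This function is homogeneous, subadditive, non-decreasing, symmetric, consistent in $d$ and at most $\norm\cdot_1$. Applied to the absolute values of the coordinates, it defines a gauge.

The choice $t=1$ gives the lower bound in \eqref{eq:kappa}. Since $\abs{\phi(t\ba)-\phi(t\ba')}\le t\norm{\ba-\ba'}_1+d\log2$, the convergence is uniform on $\{\norm\ba_1=1\}$. This gives the upper bound. Uniqueness follows from \eqref{eq:kappa} and homogeneity.

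\smallskip
(1) For the spaces of Theorems~\ref{thm:A} and \ref{thm:B}, inequality \eqref{eq:target} with $W=1$ and $\delta=1$ gives $\kappa(\bn)\le Ce^{\Phi(\log\bn)}\log^{3d}(2\abs\bn)$. For fields bounded by $1$, Cairoli's inequality gives $\E M_\bn^2\le4^d\kappa(\bn)\abs\bn$. The lower bounds for $M_\bn$ then show that $\kappa(\bn)\ge C^{-1}e^{\Phi(\log\bn)}$.

\smallskip
(2) We use two one-parameter results of Pisier (\cite{Pis75}; see also \cite{Pis16} and \cite[Theorem~17]{Wen95}). First, if $B$ is $r$-smooth, then $\norm{S_n}_2\le C_B\norm{(\sum_i\norm{X_i}^r)^{1/r}}_2$, so $\kappa(n)=O(n^{2/r-1})$. Second, if $\kappa(n)=O(n^{2/s-1})$ for some $1<s\le2$, then $B$ is $r$-smooth for all $1<r<s$. Hence $\Phi_B(\be_1)=2/r_B-1$. Every gauge $\Phi$ lies between $\Phi(\be_1)\norm\cdot_\infty$ and $\Phi(\be_1)\norm\cdot_1$, which gives the claim.

\smallskip
(3) A space without non-trivial type contains, for each $m$, unit vectors with $\norm{\sum_{i\le m}\pm x_i}\ge m/2$ for all choices of signs (Pisier's theorem, see \cite{Pis16}). Multiplying them by independent signs gives $\kappa(\bn)\ge\abs\bn/4$, so $\Phi_B=\norm\cdot_1$.

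For the other assertion, we follow an idea of Davis, Johnson and Lindenstrauss \cite{DJL76}, who obtained copies of $\ell^1_k$ from multiply indexed triangular systems. Suppose that $\Phi_B(\one_d)=d$. Then $\kappa(2\cdot\one_d)\ge2^d$ by \eqref{eq:kappa}. So there is a field whose sum $S$ over $\{1,2\}^d$ satisfies
\[
\sum_{\bi\in\{1,2\}^d}\norm{X_\bi}_2^2=2^d,\qquad\norm S_2\ge2^d-1/8.
\]
Let $\varphi$ be a norm one functional on $\mathbb L^2(B)$ with $\varphi(S)=\norm S_2$. Both for $z_\bi=\varphi(X_\bi)$ and for $z_\bi=\norm{X_\bi}_2$, expanding the squares gives $\sum_\bi(z_\bi-1)^2\le1/4$. Hence $\varphi(X_\bi)\ge1/2$ and $\norm{X_\bi}_2\le3/2$.

Put $Y_k=X_{\one+\be_k}$. For $A\subset\{1,\dots,d\}$, the conditional expectation at $\one+\sum_{k\in A}\be_k$ fixes $Y_k$ if $k\in A$ and annihilates it otherwise. Given signs $\eps_k$, take for $A$ a set of at least $d/2$ indices with the same sign. Then
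\[
\Big\|\sum_k\eps_kY_k\Big\|_2\ge\Big\|\sum_{k\in A}Y_k\Big\|_2\ge\frac d4.
\]
If $B$ has type $p>1$, which we may take at most $2$, the quadratic mean of the left hand side over the signs is at most $C_Bd^{1/p}$, with $C_B$ independent of $d$. This is impossible for large $d$, and Theorem~\ref{thm:C} is proved. \qed

\subsection{Proofs of the results of Section~\ref{sec:appl}}

\begin{proof}[Proof of Corollary~\ref{cor:BK}]
We have $b_\Phi(n\one)=n^{d\rho}$. For $q=p+1$, the integral in \eqref{eq:dev} is at most $x^{-p}\E\norm{X_\one}^p$. Hence
\[
\PP\{M_{n\one}>\eps n^{d\alpha}\}=O\big(n^{-pd(\alpha-\rho)}\log^{3dp/2}(2n)\big),
\]
which proves (1).

For (2), let $X^{(j)}$ be the bounded stationary field given by Theorem~\ref{thm:A} or \ref{thm:B} for $\bn=2^j\one$. Form the disjoint union of the underlying filtered probability spaces, each component being measurable for every $\F_\bi$. Give the $j$-th component a mass $\pi_j$ proportional to $j^{-p-2}2^{-jpd(\alpha-\rho)}$, and define the field there as $j2^{jd(\alpha-\rho)}X^{(j)}$. This is a strictly stationary orthomartingale differences random field in $\mathbb L^p$. For each $\eps>0$, all large $j$ and $2^j\le n<2^{j+1}$, the probability in \eqref{eq:BK} is at least $\pi_j/C$. Since $\sum_j2^{j\beta}\pi_j=\infty$, the series diverges.
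\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Beck}]
Suppose that $\Phi_B(\one_d)<d$. By Theorem~\ref{thm:C}, this holds for some $d$ if $B\ne\{0\}$ has non-trivial type, and for $d=2$ if $B=J$. By \eqref{eq:kappa} and Cairoli's inequality, $\E M_{n\one}^2=O(n^{2d-\eta})$ for some $\eta>0$. The Borel--Cantelli lemma along $n=2^j$ and monotonicity of $M_{n\one}$ give $n^{-d}M_{n\one}\to0$ almost surely.

Suppose now that $B$ has no non-trivial type, and fix $d$. On each set $Q_j=[1,4^j]^d\setminus[1,4^{j-1}]^d$, $j\ge1$, choose unit vectors $x_\bi$ with $\norm{\sum_{\bi\in Q_j}\pm x_\bi}\ge\#Q_j/2$ for all signs. Put $x_\bi=0$ elsewhere, and let $X_\bi=\eps_\bi x_\bi$ with independent signs. Then $\norm{S_{4^j\one}}\ge\#Q_j/2-4^{(j-1)d}\ge4^{jd}/8$ for every $j$.
\end{proof}

\begin{thebibliography}{Wen95}

\bibitem[Bec62]{Bec62} A. Beck, \emph{A convexity condition in Banach spaces and the strong law of large numbers}, Proc. Amer. Math. Soc. \textbf{13} (1962), 329--334.

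\bibitem[BL76]{BL76} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation spaces. An introduction}, Springer, 1976.

\bibitem[DJL76]{DJL76} W. J. Davis, W. B. Johnson and J. Lindenstrauss, \emph{The $\ell_1^n$ problem and degrees of non-reflexivity}, Studia Math. \textbf{55} (1976), 123--139.

\bibitem[Gir19]{Gir19} D. Giraudo, \emph{Deviation inequalities for Banach space valued martingales differences sequences and random fields}, ESAIM Probab. Stat. \textbf{23} (2019); arXiv:1603.00432.

\bibitem[Gir23]{Gir23} D. Giraudo, \emph{Deviation inequality for Banach-valued orthomartingales}, arXiv:2212.14583.

\bibitem[Gir24]{Gir24} D. Giraudo, \emph{Weak and strong law of large numbers for strictly stationary Banach-valued random fields}, arXiv:2402.07535.

\bibitem[Jam78]{Jam78} R. C. James, \emph{Nonreflexive spaces of type 2}, Israel J. Math. \textbf{30} (1978), 1--13.

\bibitem[Kho02]{Kho02} D. Khoshnevisan, \emph{Multiparameter processes}, Springer, 2002.

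\bibitem[LW49]{LW49} L. H. Loomis and H. Whitney, \emph{An inequality related to the isoperimetric inequality}, Bull. Amer. Math. Soc. \textbf{55} (1949), 961--962.

\bibitem[Luo19]{Luo19} S. Luo, \emph{On Azuma-type inequalities for Banach space-valued martingales}, arXiv:1910.04447.

\bibitem[Nag03]{Nag03} S. V. Nagaev, \emph{On probability and moment inequalities for supermartingales and martingales}, Acta Appl. Math. \textbf{79} (2003), 35--46.

\bibitem[Pin94]{Pin94} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem[Pis75]{Pis75} G. Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel J. Math. \textbf{20} (1975), 326--350.

\bibitem[Pis16]{Pis16} G. Pisier, \emph{Martingales in Banach spaces}, Cambridge University Press, 2016.

\bibitem[PX87]{PX87} G. Pisier and Q. Xu, \emph{Random series in the real interpolation spaces between the spaces $v_p$}, Geometrical aspects of functional analysis, Lecture Notes in Math. \textbf{1267}, Springer, 1987, 185--209.

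\bibitem[Wen95]{Wen95} J. Wenzel, \emph{Vector-valued Walsh--Paley martingales and geometry of Banach spaces}, arXiv:math/9508207.

\bibitem[ZK21]{ZK21} P. Zorin-Kranich, \emph{$A_1$ Fefferman--Stein inequality for maximal functions of martingales in uniformly smooth spaces}, arXiv:2106.07281.

\end{thebibliography}

\end{document}
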